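# Anatomy under Recursive Diversity: Near-Optimal Reconstruction Error for Tables with Slack

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Xiao and Tao showed that, for integer $l$, an eligible table with $n$ tuples and one sensitive attribute can be anatomized under $l$-diversity with reconstruction error at most $1+1/n$ times the optimum. Their privacy rule is one member of the family of recursive $(c,r)$-diversity rules. This paper treats the whole family. Suppose that the table has $\lambda$ sensitive values and, taken as one group, satisfies the rule with relative slack $\delta>0$. For fixed $c$ and $r$, we achieve the ratio
$$1+O\!\left(\frac{\min\{\lambda,\sqrt n\log n\}}{\delta n}\right),$$
using linearly many I/Os and an in-memory computation polynomial in $\lambda$ and $\log n$. Unless P = NP, no polynomial-time algorithm for the whole family can improve the exponents at constant slack, or remove the dependence on slack. For non-strict $l$-diversity with any fixed rational $l>1$, we compute the exact optimum without assuming slack.

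## 1. INTRODUCTION

A hospital that publishes patient records must keep readers from inferring any patient's disease. *Anatomy* [18] does so by dividing the records into groups. It publishes each patient's quasi-identifiers and group number, together with each group's disease counts. A group is *$l$-diverse* if no disease accounts for more than a $1/l$ fraction of it. Utility is measured by the *reconstruction error* (RCE). This is the squared distance between a patient's true disease and the distribution in the patient's group, summed over all patients.

Xiao and Tao [18] prove that the RCE is at least $n(1-1/l)$. Their algorithm *Anatomize* forms groups of about $l$ distinct values, and their main theorem places its RCE within a factor $1+1/n$ of this bound.

### 1.1 Limits of the Existing Guarantee

The guarantee needs $l$ to be an integer. Take nine patients, three for each of three diseases, and suppose the hospital tolerates confidence $2/3$, so that $l=3/2$.

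| Group | flu | asthma | ulcer |
|---|---|---|---|
| 1 | 2 | 1 | 0 |
| 2 | 0 | 2 | 1 |
| 3 | 1 | 0 | 2 |

**Table 1: An optimal partition for $l=3/2$**

Table 1 has RCE 4. The lower bound above is only 3, while *Anatomize*, run with $l=2$, has RCE 5. When the table is scaled up, the three quantities grow as $4n/9$, $n/3$ and $n/2$. Thus both the bound and the algorithm are off by constant factors.

More generally, *recursive $(c,r)$-diversity* [14] compares the largest count in a group with $c$ times what remains after the $r-1$ largest counts are removed. It protects against an adversary who can rule out some diseases. The analysis in [18] covers the non-strict rule with $r=2$ and $1/c$ an integer.

### 1.2 Rationale of Our Approach

If tuples could be divided, an optimal partition would be given by a linear program. We show that restoring integrality costs a bounded amount per fractional group, whatever the group's size, provided the table has constant slack. The task is therefore to keep the number of fractional groups small.

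A direct argument leaves $2\lambda$ of them. This is too many when $\lambda$ is close to $n$, and there the indivisibility of tuples really matters. We then use a second program, which describes how rare values are cut into pieces. The obstacle in rounding it is that two pieces of one value must not land in the same group. We show that placing the pieces greedily, largest first, leaves few conflicts.

### 1.3 Contributions

Let OPT be the minimum RCE, and put $L=r-1+1/c$.

First, for every rational $c>0$ and integer $r\ge2$, in both the strict and non-strict forms, we anatomize any table of slack $\delta>0$ with error
$$\mathrm{OPT}+O\big(L\min\{\lambda,\sqrt n\log n\}/\delta\big)$$
(Theorem 3). For fixed $c,r,\lambda,\delta$, this extends the rate $1+O(1/n)$ to the whole family. For fixed $c,r,\delta$ and unrestricted $\lambda$, the ratio is $1+O(\log n/\sqrt n)$.

Second, for non-strict $l$-diversity with any fixed rational $l>1$, we find the exact optimum on every eligible table (Theorem 4).

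Third, we show that the form of the general bound is forced unless P = NP (Theorem 5). Under strict $(1,2)$-diversity and constant slack, both terms in the minimum are optimal up to a factor $n^{\varepsilon}$. Under strict $(1/2,2)$-diversity with no lower bound on slack, even additive error $n^{1-\varepsilon}$ is unattainable.

Our algorithms use linearly many I/Os, as *Anatomize* does, but need more memory: polynomial in $\lambda$ and $\log n$, rather than $O(\lambda)$.

Section 2 reviews earlier work, and Section 3 sets up the problem. Sections 4 and 5 give the approximation algorithms, Section 6 the exact algorithm, and Section 7 the hardness results. Section 8 concludes.

## 2. RELATED WORK

Recursive diversity is due to Machanavajjhala et al. [14]. Anatomy and the RCE come from [18], the closest earlier work. Later guarantees for $l$-diversity concern other objectives, such as suppressed entries [19] or cluster radius [13]. Wang et al. [17] study bucketization with flexible privacy settings and seek small buckets. We know of no earlier near-optimality guarantee for the RCE under general recursive diversity.

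The relaxation in Section 4 splits a distribution into extreme admissible posteriors, an idea familiar from information design [11, 20]. Section 5 follows the tradition of configuration programs for bin packing [12], including their flow formulations [16] and their rounding by discrepancy methods [6, 9]. The rounding tools of Section 3.2 are classical.

Our reductions start from a problem of Hulett, Will and Woeginger [10]. Counting balanced components is a standard argument for degree realization and fixed-charge transportation [5, 10]. Behrend's sets [4] have been used before to exclude unwanted sums in reductions, for example in [1].

## 3. FORMALIZATION

### 3.1 Concepts

The microdata has $n$ tuples and one sensitive attribute, which takes $\lambda$ values. Let $h\in\mathbb Z_{>0}^\lambda$ be its histogram, and $b$ the page size.

For a nonnegative vector $x$, let $|x|$ be the sum of its entries, called its *size*. Let $x_{(i)}$ be its $i$-th largest entry, and $\mathrm{top}_i(x)$ the sum of its $i$ largest entries. We treat lists and multisets as vectors, padding with zeros when needed.

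**DEFINITION 1 (Partition and RCE).** A *partition* is a family of nonzero, nonnegative integer vectors, called *groups*, with sum $h$. Its RCE is the sum over its groups of
$$e(x)=|x|-\frac{\sum_v x_v^2}{|x|},\qquad e(0)=0.$$

This is the measure of [18]. Indeed, if $\mathbf 1_v$ is the $v$-th unit vector, a tuple with value $v$ has error $\|x/|x|-\mathbf 1_v\|_2^2$, and these errors sum to $e(x)$.

**DEFINITION 2 (Recursive diversity [14]).** For rational $c>0$ and integer $r\ge2$, the *surplus* of $x$ is
$$\sigma(x)=|x|-\mathrm{top}_{r-1}(x)-x_{(1)}/c .$$
A vector is *diverse* if $\sigma(x)>0$ (the strict form) or $\sigma(x)\ge0$ (the non-strict form). Its *deficit* is $\max\{0,-\sigma(x)\}$. A partition is diverse if all its groups are. The *slack* of the table is $\delta=\sigma(h)/n$.

The definition in [14] is strict. The non-strict form with $r=2$ and $c=1/(l-1)$ says that $l\,x_{(1)}\le|x|$, which is the rule of [18]; in this case $L=l$. Sections 3–5 apply to either form.

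**LEMMA 1.** *The following hold for nonnegative vectors.*

(a) *Both $e$ and $\sigma$ are symmetric, positively homogeneous and superadditive.*

(b) *$e(x)\le e(x+w)\le e(x)+2|w|$. Also $\sigma(x)\ge\sigma(x+w)-|w|$ and $\sigma(x)\ge-L|x|$.*

(c) *If $x$ and $u$ differ by at most $\eta$ in every coordinate and in size, then $\sigma(x)\ge\sigma(u)-(L+1)\eta$ and $e(x)\le e(u)+4\eta$.*

(d) *If $\sigma(x)\ge0$, then $e(x)\ge|x|/(1+c)$.*

PROOF. Each $\mathrm{top}_i$ is monotone and subadditive, and changes by at most $i\eta$ when every coordinate changes by at most $\eta$. This gives the claims about $\sigma$ in (a)–(c).

Next, $e(x)=\min_p\sum_v x_v\|p-\mathbf 1_v\|_2^2$, where $p$ ranges over probability vectors. The coefficients of $x$ lie in $[0,2]$, which gives (a) and (b). Using the minimizer $p$ for $u$, we get
$$e(x)-e(u)\le(1+\|p\|_2^2)(|x|-|u|)-2\sum_vp_v(x_v-u_v)\le4\eta .$$

For (d), we have $x_{(1)}\le c(|x|-x_{(1)})$, so $e(x)\ge|x|-x_{(1)}\ge|x|/(1+c)$. □

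By (a), a diverse partition exists exactly when $h$ is diverse. We then call the table *eligible*. By (d),
$$n/(1+c)\le\mathrm{OPT}\le n.\tag{1}$$

Each of our algorithms computes a *plan* from $h$, that is, a list of groups with multiplicities. One scan of the table finds $h$. A second assigns each tuple to a group that still needs its value, and writes the quasi-identifier table. The sensitive table is written from the plan. If the plan is computed in memory, the total cost is $O(n/b)$ I/Os.

### 3.2 Rounding Tools

All data below are rational, and all constructions take polynomial time. The first lemma is a standard consequence of the integrality of network flows.

**LEMMA 2 (Baranyai [2]).** *Nonnegative vectors $u_1,\dots,u_m$ with an integer sum can be replaced by integer vectors with the same sum, so that every entry and every size $|u_j|$ is rounded up or down.*

The second is a variant of the Beck–Fiala theorem [3].

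**LEMMA 3.** *Let the columns of a matrix have $\ell_1$-norm at most $B$ and carry nonnegative weights. The weights can be rounded up or down so that each weighted row sum changes by at most $2B$. If the columns are divided into classes of integer total weight, these totals can also be preserved.*

PROOF. If no classes are given, add a zero column to make the total weight an integer, and use one class.

Suppose $f>0$ weights are fractional. Call a row *active* if its entries in these $f$ columns have absolute sum above $2B$. Fewer than $f/2$ rows are active. At most $f/2$ classes contain a fractional weight, since each such class contains at least two. Hence some nonzero change of the fractional weights preserves all active rows and all class totals. Move in that direction until a weight becomes an integer, and repeat. A row is unchanged while it is active, and changes by at most $2B$ afterwards. □

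The third combines majorization with the Shapley–Folkman argument.

**LEMMA 4.** *Let $g\in\mathbb R_{\ge0}^{\rho}$, and let $a_1,\dots,a_M$ be nonnegative lists such that*
$$|g|=\sum_j|a_j|,\qquad \mathrm{top}_i(g)\le\sum_j\mathrm{top}_i(a_j)\quad\text{for all }i.\tag{2}$$
*Then one can find, for each $j$, a probability distribution on the permuted copies of $a_j$ in $\mathbb R^\rho$, so that the means sum to $g$ and the support sizes sum to at most $M+\rho$.*

PROOF. Taking $i=\rho$ in (2) shows that each $a_j$ has at most $\rho$ nonzero entries. Sort each $a_j$ in nonincreasing order, and let $A=\sum_ja_j$. By (2), $A$ majorizes $g$. The theorems of Hardy–Littlewood–Pólya and Birkhoff [15] express $g$ as a convex combination of at most $\rho^2$ permutations of $A$. Apply this combination to each $a_j$.

The resulting probabilities are a nonnegative solution of $M+\rho$ linear equations: each distribution has mass 1, and the means sum to $g$. Take a basic solution. □

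### 3.3 Restoring Diversity

**LEMMA 5.** *Let $\delta>0$ and $h=\sum_ix_i+\sum_{j=1}^mu_j$ with $m\ge1$. Suppose the $x_i$ are diverse integer vectors of size at most $D$, and the $u_j$ are nonnegative vectors of total deficit $E$. Put $\Gamma=E+(L+2)m+4(L+1)D$. Then one can find a diverse partition with RCE at most*
$$\sum_ie(x_i)+\sum_je(u_j)+2\Gamma/\delta+8D+4m .$$

PROOF. Let $\theta=\Gamma/(\delta n)$. If $\theta\ge1$, output the single group $h$, whose error is at most $n\le\Gamma/\delta$.

Otherwise, apply Lemma 3 to the columns $(x_i,|x_i|)$, each with weight $\theta$. It selects a set $I$ such that
$$w=\sum_{i\in I}x_i+\theta\sum_ju_j$$
is within $4D$ of $\theta h$ in every coordinate and in size. Let $\nu_j$ be the deficit of $u_j$ plus $L+2$, and let $\nu=\sum_j\nu_j$. Lemma 1(c) gives $\sigma(w)\ge\Gamma-4(L+1)D=\nu$. By superadditivity, each vector
$$u_j'=(1-\theta)u_j+(\nu_j/\nu)\,w$$
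has surplus at least $L+2$.

The $u_j'$ sum to the integer vector $h-\sum_{i\notin I}x_i$. Round them by Lemma 2, which leaves each surplus at least 1. Output them together with the $x_i$ for $i\notin I$. By Lemma 1(b,c), the total error rises by at most $2|w|+4m\le2\theta n+8D+4m$. □

## 4. AN ALGORITHM FOR SMALL SENSITIVE DOMAINS

### 4.1 Lower Bound of Reconstruction Error

For $1\le k\le\lambda$, let $\chi_k$ consist of $k$ ones followed by zeros, and let $s_k=\sigma(\chi_k)$. The *generators* are the vectors
$$\chi_k\quad(s_k\ge0),\qquad\qquad s_k\chi_i-s_i\chi_k\quad(s_i<0<s_k).$$
They are nonincreasing. Since $\sigma$ is linear on nonincreasing vectors, they have nonnegative surplus. Let LB be the minimum of $\sum_ay_ae(a)$ over weights $y_a\ge0$ on the generators, subject to
$$\sum_ay_a|a|=n,\qquad \sum_ay_a\mathrm{top}_i(a)\ge\mathrm{top}_i(h)\quad(1\le i<\lambda).\tag{3}$$

**THEOREM 1.** *Every eligible table satisfies $\mathrm{OPT}\ge\mathrm{LB}$.*

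PROOF. Sort each group of an optimal partition. A sorted group equals $\sum_kt_k\chi_k$, with $t_k\ge0$ and $\sum_kt_ks_k\ge0$. Cancelling the negative terms of the last sum against positive ones writes the group as a nonnegative combination of generators. By Lemma 1(a), this does not increase the total error. The weights satisfy (3), because $\mathrm{top}_i$ is subadditive in general and linear on sorted vectors. □

Under the rule of [18], LB equals $n(1-1/l)$. The weight $n/l$ on $\chi_l$ attains this value, and Lemma 1(d) excludes anything smaller.

### 4.2 The Algorithm and Its Analysis

**THEOREM 2.** *If $\delta>0$, a diverse partition with RCE at most $\mathrm{LB}+4(L+4)\lambda/\delta$ can be computed from $h$ in time polynomial in $\lambda$, $\log n$ and the encoding length of $(c,r)$.*

PROOF. The program (3) has $O(\lambda^2)$ variables and $\lambda$ constraints. Find an optimal basic solution, which has at most $\lambda$ nonzero weights. Apply Lemma 4 to $g=h$ and the nonzero lists $y_aa$, and multiply each permuted copy by its probability. This gives $m\le2\lambda$ vectors with sum $h$, no deficit and total error LB. Lemma 5, with $E=D=0$, adds at most $2(L+2)m/\delta+4m\le4(L+4)\lambda/\delta$. □

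## 5. AN ALGORITHM FOR ARBITRARY SENSITIVE DOMAINS

Set
$$D=\max\{2,\lceil\sqrt n/\log_2 n\rceil\},\qquad \Lambda=1+\lfloor\log_2D\rfloor,\qquad K=n/D+D\Lambda^2 .$$
Then $K=O(\sqrt n\log n)$. All implicit constants in this section are absolute.

A value is *light* if its count is at most $D$, and *heavy* otherwise. Let $h^+$ be the histogram of the heavy values, of which there are at most $n/D$. Let $\mu_t$ be the number of values with count $t$.

### 5.1 A Second Lower Bound

A *pattern* $P=(P^-,P^+)$ is a pair of multisets of positive integers, called its light and heavy *slots*. Viewing all its slots as one list, we require $1\le|P|\le D$ and $\sigma(P)\ge-(L+1)$. A *cut* $\pi$ is a nonempty multiset of positive integers, called *pieces*, with $|\pi|\le D$. Write $N_k(\cdot)$ for the multiplicity of $k$ in a multiset.

The *pattern program* minimizes $\sum_Py_Pe(P)$ over $y_P,z_\pi\ge0$, subject to the following constraints for $1\le t,k,i\le D$:
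$$\sum_{|\pi|=t}z_\pi=\mu_t,\tag{4}$$
$$\sum_Py_PN_k(P^-)=\sum_\pi z_\pi N_k(\pi),\tag{5}$$
$$\sum_Py_P|P^+|=|h^+|,\qquad\sum_Py_P\,\mathrm{top}_i(P^+)\ge\mathrm{top}_i(h^+),\tag{6}$$
$$\sum_{P\text{ not diverse}}y_P\le2n/D.\tag{7}$$

**LEMMA 6.** *For an eligible table, the pattern program has value at most $\mathrm{OPT}+8n/D$. An optimal solution can be found in time polynomial in $n$ and the encoding length of $(c,r)$.*

PROOF. In an optimal partition, replace each group $x$ of size above $D$ by $q=\lceil|x|/D\rceil$ copies of $x/q$, and round them by Lemma 2. This creates at most $2n/D$ new groups, each of size at most $D$. By Lemma 1(c), each has surplus at least $-(L+1)$ and adds at most 4 to the error. Every group now defines a pattern, and the counts of a light value across the groups define a cut. Their multiplicities satisfy (4)–(7).

To solve the program, generate a pattern one slot at a time, in nonincreasing order, marking each slot light or heavy. Keep a state consisting of:

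- the intended size $s$ and the running total;
- the first slot and the latest slot;
- the numbers of slots and of heavy slots so far;
- the sum of the first $r-1$ slots so far.

Patterns correspond to paths in an acyclic graph on these $O(D^7)$ states. The final state determines $\sigma(P)$, and so whether the pattern is allowed and whether it counts in (7). All other coefficients are sums over the arcs of the path. In particular, a slot $k$ contributes $k(1-k/s)$ to $e(P)$, and the $j$-th heavy slot contributes to $\mathrm{top}_i(P^+)$ exactly when $j\le i$. Cuts correspond to paths in the same way.

The program is thus a flow problem of polynomial size with linear side constraints. Solve it and decompose the flow into polynomially many paths. □

### 5.2 The Algorithm

```
1. Solve the pattern program and round its solution.
2. Create frames from the patterns, and cut the light values.
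3. For k = D down to 1, place pieces of size k into light slots
   of size k, never repeating a value within a frame.
4. Fill the remaining slots fractionally (Lemma 4).
5. Restore integrality and diversity (Lemma 5).
```
**Figure 1: Anatomizing a table with many sensitive values**

**Rounding.** Apply Lemma 3 to $z$, with one class for each size $t$. The column of $\pi$ is $(kN_k(\pi))_{k\le D}$, and has norm at most $D$.

Apply the lemma separately to $y$. The column of $P$ contains:

- the numbers $kN_k(P^-)$ for $k\le D$;
- $|P^-|$, $|P^+|$, $e(P)$, and the indicator that $P$ is not diverse;
- $\Lambda^{-1}\sum_{i\in J}P^+_{(i)}$ for each dyadic interval $J=(a2^d,(a+1)2^d]$ of length at most $D$ that meets $[1,D]$, where $a,d\ge0$ are integers.

Each position lies in $\Lambda$ of these intervals, so the column has norm at most $5D$. Call the rounded weights $\hat y$ and $\hat z$.

**PROPERTY 1.** *The weights $\hat z$ satisfy (4). Moreover:*

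(a) *the two sides of (5) now differ by $O(D/k)$;*

(b) *$\sum\hat y_P|P^-|$ and $\sum\hat y_P|P^+|$ are within $O(D)$ of $n-|h^+|$ and $|h^+|$, respectively;*

(c) *$\sum\hat y_P\,\mathrm{top}_i(P^+)\ge\mathrm{top}_i(h^+)-O(D\Lambda^2)$ for every $i\ge1$;*

(d) *$\sum\hat y_Pe(P)\le\mathrm{OPT}+O(K)$, and the non-diverse patterns have total weight $O(K)$.*

PROOF. The class totals are preserved, and every weighted row sum changes by $O(D)$. This gives (a) and, with Lemma 6, gives (d). It also gives (b), since (4) and (5) imply $\sum y_P|P^-|=n-|h^+|$.

For (c), the sum over a dyadic interval changes by $O(D\Lambda)$, and a prefix of length $i\le D$ is a disjoint union of at most $\Lambda$ such intervals. For $i>D$ we have $\mathrm{top}_i(P^+)=|P^+|$, so (b) applies. □

**Placement.** Create $\hat y_P$ empty copies of each pattern $P$, called *frames*. Using (4), give every light value a cut whose size is its count, with each cut $\pi$ used $\hat z_\pi$ times.

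Run rounds $k=D,D-1,\dots,1$. In round $k$, repeat the following while possible: put an unplaced piece of size $k$ into a vacant light slot of size $k$, in a frame that holds no piece of the same value.

After the last round, call a value *exceptional* if it has an unplaced piece. Call a frame *exceptional* if it has a vacant light slot.

**PROPERTY 2.** *There are $O(D\Lambda)$ exceptional values and frames.*

PROOF. Consider the end of round $k$. Let $V_k$ be the set of values with an unplaced piece of size $k$, and $G_k$ the set of frames with a vacant light slot of size $k$. If one set is empty, the other has size $O(D/k)$ by Property 1(a).

Suppose both are nonempty. Because the round has ended, every frame in $G_k$ holds a piece of every value in $V_k$. All pieces placed so far have size at least $k$. A frame holds at most $D/k$ such pieces, and a light value has at most $D/k$ of them. Hence $|V_k|,|G_k|\le D/k$. Summing over $k$ proves the claim. □

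**Filling.** Withdraw every piece of an exceptional value that lies in an exceptional frame. Let $g^-$ be the histogram of the unplaced light tuples, and let $g^+=h^+$. All unplaced light tuples have exceptional values. All vacant light slots lie in exceptional frames, and *no exceptional frame holds an exceptional value*.

Add a *spare frame* with one light slot of size $CD$ and one heavy slot of size $CD\Lambda^2$, where $C$ is a sufficiently large integer constant. Declare it exceptional.

Append new *dummy* values, each with count 1, to $g^-$ until its size equals the total size of the vacant light slots. Do the same for $g^+$ and the heavy slots. By Property 1(b), this is possible and uses $O(K)$ dummies.

Finally, let $a_j$ be the list of vacant light slots in exceptional frame $j$. Put $S=\sum_j|a_j|=|g^-|$ and $\beta_j=D|a_j|/S$. Replace $a_j$ by the list $a_j'$ defined by
$$\mathrm{top}_i(a_j')=\min\{|a_j|,\ \mathrm{top}_i(a_j)+i\beta_j\}.\tag{8}$$
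The right side is concave and nondecreasing in $i$, and vanishes at $i=0$. It therefore defines a nonincreasing, nonnegative list of size $|a_j|$.

**PROPERTY 3.** *Condition (2) holds for $g^-$ with the lists $a_j'$, and for $g^+$ with the heavy slot lists of all frames. The replacement (8) does not increase the error of any frame, and raises the total deficit by at most $LD$.*

PROOF. By (8), $\mathrm{top}_i(a_j')\ge|a_j|\min\{1,iD/S\}$. These bounds sum to $\min\{S,iD\}$. This is at least $\mathrm{top}_i(g^-)$, because all entries of $g^-$ are at most $D$.

Let $A$ be the sum of the sorted heavy slot lists; it is an integer vector. Property 1(c) and the spare frame give $\mathrm{top}_i(A)\ge\mathrm{top}_i(h^+)$. This proves (2) for $i$ up to the number of heavy values. For larger $i$, use induction. Either $A_i=0$, and then $\mathrm{top}_i(A)=|g^+|$, or $A_i\ge1\ge g^+_{(i)}$.

The list $a_j'$ majorizes $a_j$, so its sum of squares is no smaller, and the frame's error does not rise. Each $\mathrm{top}_i$ of the whole frame rises by at most $i\beta_j$, so its surplus falls by at most $L\beta_j$. Finally, $\sum_j\beta_j=D$. □

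Apply Lemma 4 to both systems. Each frame receives a distribution for its heavy slots and one for its vacant light slots. The latter is trivial in a non-exceptional frame. If the two have $p$ and $q$ outcomes, couple them using at most $p+q-1$ joint outcomes, by laying both out along $[0,1]$.

For each joint outcome, add the frame's placed pieces to the two permuted lists, and multiply by the outcome's probability. Delete the dummy coordinates. The resulting vectors, over all frames, sum to $h$.

**PROPERTY 4.** *These vectors have total error at most $\mathrm{OPT}+O(K)$ and total deficit $O(LK)$. All but $O(K)$ of them are diverse integer vectors of size at most $D$.*

PROOF. Within a frame, the placed pieces have distinct values. The placed pieces and the two permuted lists use disjoint sets of values, thanks to the withdrawal step. Before the dummies are deleted, each vector is therefore a permutation of its frame's slot list, as modified by (8), times a probability. By homogeneity, the vectors have the same total error and deficit as the frames.

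By Properties 1(d) and 3, the error is at most $\mathrm{OPT}+O(K)$, including the spare frame. The deficit is $O(LK)$ from non-diverse patterns, $O(LK)$ from the spare frame, and at most $LD$ from (8). By Lemma 1(b), deleting the dummies adds no error and $O(K)$ deficit.

A frame yields a single diverse integer vector of size at most $D$ unless one of the following holds:

- It is exceptional, or its pattern is not diverse. There are $O(K)$ such frames.
- Its heavy distribution has several outcomes. Since $g^+$ has $O(K)$ coordinates, Lemma 4 allows $O(K)$ such frames.
- Its only heavy outcome uses a dummy. It then uses that dummy entirely, so there are $O(K)$ such frames.

By Lemma 4 and the coupling, the number of vectors exceeds the number of frames by at most the number of coordinates of $g^-$ and $g^+$. This is also $O(K)$. □

The algorithm ends by applying Lemma 5. The $u_j$ are the $O(K)$ vectors from the frames just listed, which include the spare frame. The remaining vectors are the $x_i$.

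### 5.3 Analysis

**THEOREM 3.** *Let $c>0$ be rational, let $r\ge2$ be an integer, and suppose the table has slack $\delta>0$. Under either form of recursive $(c,r)$-diversity, one can compute anatomized tables with*
$$\mathrm{RCE}\le\mathrm{OPT}+O\!\left(\frac{L\min\{\lambda,\sqrt n\log n\}}{\delta}\right).$$
*The approximation ratio is $1+O\big((1+c)L\min\{\lambda,\sqrt n\log n\}/(\delta n)\big)$. The algorithm uses $O(n/b)$ I/Os and computes its plan in time and memory polynomial in $\lambda$, $\log n$ and the encoding length of $(c,r)$.*

PROOF. If $\lambda\le\sqrt n\log_2n$, use Theorems 1 and 2. Otherwise, run the algorithm of Figure 1. By Property 4, Lemma 5 applies with $m=O(K)$ and $E=O(LK)$, and gives error $\mathrm{OPT}+O(LK/\delta)$. In this case $n\le\lambda^2$, so time polynomial in $n$ is polynomial in $\lambda$. The ratio follows from (1). □

## 6. EXACT OPTIMALITY FOR FIXED RATIONAL $l$

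For the rule $l\,x_{(1)}\le|x|$ with $l$ fixed, both the error term and the slack assumption can be removed.

We use a theorem of Hemmecke, Köppe and Weismantel [8, Theorem 1(c)]. Consider a bounded integer linear program with one global block of variables and $N$ local blocks. One system of equations involves the global block and the sum of the local blocks. A second system, repeated for each local block with its own right-hand side, involves that block and the global one. If the coefficient matrices of both systems are fixed, the program is solvable in time polynomial in $N$ and the bit length of the data.

**THEOREM 4.** *Fix a rational $l>1$. For every eligible table, anatomized tables of minimum RCE under non-strict $l$-diversity can be produced with $O(n/b)$ I/Os, from a plan computed in time polynomial in $\lambda$ and $\log n$. The degree of the polynomial may depend on $l$.*

PROOF. Write $l=p/q$ with positive integers $p,q$. We first show that a diverse group $x$ of size $s\ge l(p+q)$ splits into two diverse groups. Let $k=\lfloor s/l\rfloor\ge p+q$, so that every $x_v\le k$. We seek an integer vector $w$ with $|w|=p$ and
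$$\max\{0,x_v-(k-q)\}\le w_v\le\min\{x_v,q\}.$$
Each of these intervals is nonempty. The upper bounds sum to at least $(q/k)s\ge p$.

Suppose $j$ of the lower bounds are positive. If $j\le l$, they sum to at most $jq\le p$. Otherwise $j\ge l+1/q$, and they sum to at most
$$s-j(k-q)<l(k+1)-(l+1/q)(k-q)=p+l-(k-q)/q\le p .$$
Hence $w$ exists. It is diverse, and so is $x-w$, whose entries are at most $k-q\le(s-p)/l$.

Splitting does not increase the RCE, so some optimal partition has only groups of size below $l(p+q)$. Let $a$ range over the finitely many nonincreasing diverse lists of positive integers below that size. Let $y_a$ count the groups of shape $a$, and let $z_{v,a,i}$ count those with value $v$ in position $i$. Minimize $\sum_ay_ae(a)$ over integers in $[0,n]$, subject to
$$\sum_vz_{v,a,i}=y_a,\qquad\sum_iz_{v,a,i}\le y_a,\qquad\sum_{a,i}a_iz_{v,a,i}=h_v .$$
After slack variables are added, this program has the form above, with one local block per value. Every partition into these shapes gives a solution.

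Conversely, take a solution and fix $a$. Join value $v$ to position $i$ by $z_{v,a,i}$ edges. All degrees are at most $y_a$, and every position has degree exactly $y_a$. By König's edge-colouring theorem, the edges split into $y_a$ matchings, each covering all positions. Each matching is a group of shape $a$. To list the matchings in polynomial time, pad the graph to a regular one and use Birkhoff's decomposition with integer multiplicities. □

## 7. HARDNESS OF IMPROVING THE GUARANTEE

### 7.1 The Construction

Numerical three-dimensional matching [7] remains strongly NP-complete when its integers are distinct [10]. Subtracting the third list from the target gives the following NP-complete problem. We are given sets $X,Y,Z$ of $m$ positive integers each, bounded by a polynomial in $m$, with $\sum X+\sum Y=\sum Z$. We must decide whether they can be matched into $m$ triples $(\alpha,\beta,\zeta)\in X\times Y\times Z$ with $\alpha+\beta=\zeta$. We may assume that $m$ is large.

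Let $U=m^{O(1)}$ be an integer exceeding twice the largest input number. Let $\Pi\subseteq\{1,\dots,W\}$ have $R$ elements and no nontrivial three-term arithmetic progression. Behrend's construction [4] gives $R=W^{1-o(1)}$ in time polynomial in $W$. For each $w\in\Pi$, make a copy of the instance with the numbers
$$\alpha+U(w+10W),\qquad\beta+U(w+30W),\qquad\zeta+U(2w+40W).$$
These $3mR$ numbers are distinct.

Call three of them a *sum triple* if one is the sum of the other two. Addition causes no carry modulo $U$, so the offsets force a sum triple to have one number of each kind, with $\alpha+\beta=\zeta$ and $w+w'=2w''$. All three therefore lie in one copy. Thus a yes-instance has $mR$ disjoint sum triples, and a no-instance has at most $(m-1)R$.

Given a positive integer $Q$, the *base table* has a value of count $Qt$ for each constructed number $t$. It also has a *filler* value of count $2mR$.

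**LEMMA 7.** *Take a loopless multigraph on the values of the base table, with nonnegative edge weights. Suppose that each value's count is at least its weighted degree, and let $\Xi$ be the sum of the differences. For a no-instance, the graph has at least $2mR+R/4-\Xi/Q$ edges.*

PROOF. The number of edges is at least $3mR+1$ minus the number of tree components. Consider a tree component without the filler. Its two colour classes have equal total weighted degree, and their total counts differ by a multiple of $Q$. So all but at most $\Xi/Q$ of these trees are *balanced*, meaning that the two total counts agree.

A balanced tree has at least three vertices, since the counts are positive and distinct. If it has exactly three, they form a sum triple. With $\tau\le(m-1)R$ such triples, the number of balanced trees is at most
$$\tau+(3mR-3\tau)/4\le mR-R/4 .$$
At most one further tree contains the filler, and the bound follows. □

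### 7.2 The Lower Bounds

**THEOREM 5.** *Fix $\varepsilon>0$. Unless P = NP, no algorithm running in time polynomial in $n$ can guarantee either of the following.*

(a) *RCE at most $\mathrm{OPT}+n^{\gamma-\varepsilon}$ under strict $(1,2)$-diversity, on tables with $\delta\ge1/2$ and $\lambda\le n^\gamma$. Here $\gamma\in(0,1/2]$ is any fixed rational.*

(b) *RCE at most $\mathrm{OPT}+n^{1-\varepsilon}$ under strict $(1/2,2)$-diversity, on all eligible tables.*

PROOF OF (a). We may assume $\varepsilon<\gamma$. The rule is $2x_{(1)}<|x|$. Use the base table with $Q=10^4m^2\lceil\lambda^{1/\gamma-2}\rceil$, where $\lambda=3mR+1$. For a diverse group $x$ of size $s$, necessarily at least 3, put
$$f(x)=e(x)-s/2=\sum_vx_v(1/2-x_v/s).$$
A partition has RCE $n/2+F$, where $F$ is the sum of $f$ over its groups. We have
$$f(x)\ge1-\frac3{2s}\ge\frac12,\qquad f(x)\ge\frac{s-\mathrm{top}_2(x)}6.\tag{9}$$
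The first bound holds because $x$ is majorized by $(\frac{s-1}2,\frac{s-1}2,1)$, for which $f=1-3/(2s)$. The second holds because all terms of $f$ are nonnegative and $x_{(i)}\le s/3$ for $i\ge3$.

In a yes-instance, take $mR$ disjoint sum triples. For each triple $t_1+t_2=t_3$ and each $i=1,2$, form a group with $Qt_i$ tuples of value $t_i$, $Qt_i$ tuples of value $t_3$, and one filler. This is a diverse partition with $F<2mR$.

In a no-instance, suppose some diverse partition has $F\le2mR+R/8$; in particular $F\le3mR$. For each group of size $s\ge100m$, join its two most frequent values by an edge of weight $x_{(2)}$. By diversity and (9), such a group contributes
$$s-2x_{(2)}<2(s-\mathrm{top}_2(x))\le12f(x)$$
to $\Xi$. A smaller group contributes $s\le200mf(x)$. Hence $\Xi\le600m^2R$, and Lemma 7 gives at least $2mR+0.19R$ edges. But by (9), the number of edges is at most
$$\frac F{1-3/(200m)}\le F\Big(1+\frac1{50m}\Big)\le2mR+0.185R,$$
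a contradiction. So additive error $R/8$ suffices to decide the instance.

Take $W=m^\kappa$ for a large integer constant $\kappa$. The table has polynomial size. All counts are at most $43QUW$, and all except the filler's are at least $10QUW$. This gives $\delta\ge1/2$ and
$$\lambda^{1/\gamma}\le n\le m^{O(1)}W^{1/\gamma},$$
where the exponent of $m$ does not depend on $\kappa$. Therefore $n^{\gamma-\varepsilon}\le m^{O(1)}W^{1-\varepsilon/\gamma}\le R/8$ for large $\kappa$ and $m$. □

PROOF OF (b). The rule is $3x_{(1)}<|x|$. Use the base table with $R=W=1$. Add a *dominant* value whose count $H$ is half the total count of the $3m$ numbered values. Then $H$ is the largest count, $n=3H+2m$, and $\sigma(h)=2m$. Every diverse group has surplus at least 1, so a diverse partition has at most $2m$ groups.

For a diverse group $x$ of size $s$, now put
$$f(x)=e(x)-2s/3=\sum_vx_v(1/3-x_v/s),$$
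and let $F$ be the sum over the groups. Since $x_{(i)}\le s/4$ for $i\ge4$, we have $f(x)\ge(s-\mathrm{top}_3(x))/12$.

In a yes-instance, add $Qt_i$ dominant tuples to each group constructed in (a). This gives a diverse partition with $F<2m$.

In a no-instance, take any diverse partition. In a group $x$, let $x_0$ be the count of the dominant value, and let $x'\ge x''$ be the two largest other counts. Join the corresponding two values by an edge of weight $x''$. All entries are below $s/3$, so $\mathrm{top}_3(x)\le x''+2s/3$, and hence $s/3-x''\le12f(x)$. The group contributes
$$s-x_0-2x''\le(s/3-x_0)+24f(x)$$
to $\Xi$. Summing gives $\Xi\le2m/3+24F$. There are at most $2m$ edges, so Lemma 7 gives $\Xi\ge Q/4$. Thus $F\ge(Q/4-m)/24$.

Finally, $n=Q\,m^{O(1)}$. If $Q$ is a sufficiently large power of $m$, the gap between the two cases exceeds $n^{1-\varepsilon}$. □

On the tables in (a), Theorem 3 gives additive error $O(n^\gamma)$. Its exponent is therefore optimal throughout the range $0<\gamma\le1/2$.

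For nonempty integer groups of size at most $n$, the two strict rules above coincide with non-strict $l$-diversity for $l=2+1/n$ and $l=3+1/n$. So Theorem 4 cannot be extended to $l$ given in the input unless P = NP.

## 8. CONCLUSIONS

The near-optimality of anatomy extends from integer $l$-diversity to every recursive diversity rule, on tables with slack. For fixed parameters and constant slack, the ratio is $1+O(\min\{\lambda,\sqrt n\log n\}/n)$, and the exponents cannot be improved for the family as a whole unless P = NP. For non-strict $l$-diversity with fixed rational $l$, the optimum itself is computable in polynomial time.

Several questions remain. We have shown that some dependence on slack is necessary, but not that $1/\delta$ is the right one. Our hardness proofs do not cover the non-strict rule with fixed $c$ and fixed $r\ge3$. Entropy diversity would need a different analysis, because its surplus does not satisfy Lemma 1(c).
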